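# Sharp Noise Amplification of $\ell_1-\alpha\ell_2$ Minimization for Highly Coherent Matrices with Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ge and Chen observed that the $\ell_1-\alpha\ell_2$ penalized least absolute deviation model ($\ell_1-\alpha\ell_2$-PLAD) outperforms its $\ell_1$ counterpart when the sensing matrix is highly coherent. Restricted isometry arguments do not reach this regime. We determine how the model amplifies noise for the randomly oversampled DCT matrix with an arbitrarily large refinement factor $F$. Let $x$ have separated support and smallest nonzero magnitude $x_{\min}$, and put $\theta=\alpha x_{\min}/\|x\|_2$. We first show that impulsive and bounded noise are amplified by at most $\min\{F^2,\theta^{-1/2}\}$. For $\alpha>0$, this stays bounded as the coherence tends to one. Second, we show that bounded noise attains this factor for every $\alpha\in[0,1]$, so the $\ell_1$ model does lose $F^2$. Last, for Cauchy noise and bounded sparsity and dynamic range, the factor is $\min\{F,\theta^{-1/2}\}$ up to a logarithm. Two steps of the difference of convex functions algorithm attain it, down to a signal strength within a logarithmic factor of the information-theoretic limit.

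## I. Introduction

Compressed sensing [1], [2] seeks an $s$-sparse vector $x\in\mathbb R^n$ from $m<n$ measurements
$$b=Ax+z. \tag{1}$$
The standard method penalizes the $\ell_1$ norm. When the noise $z$ is impulsive, the residual is measured in $\ell_1$ as well, which gives the $\ell_1$-PLAD estimator [3]. The nonconvex penalties $\ell_1-\ell_2$ and $\ell_1-\alpha\ell_2$ were developed in [4]–[6], largely because they work well for coherent matrices. Li, Ge and Chen [7] combined the two ideas in the $\ell_1-\alpha\ell_2$-PLAD model
$$\min_{u\in\mathbb R^n} J(u):=\tfrac1m\|Au-b\|_1+\lambda R(u),\qquad R(u)=\|u\|_1-\alpha\|u\|_2. \tag{2}$$
We allow $0\le\alpha\le1$, so that $\alpha=0$ is $\ell_1$-PLAD.

The recovery theorems of [7] assume an $(\ell_2,\ell_1)$ restricted isometry property (RIP). In the sparse signal experiments of [7], however, the model comes first only for the randomly oversampled DCT matrix. Up to normalization, this matrix is
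$$A_{li}=\cos(2\pi\xi_lt_i),\qquad t_i=i/F,\qquad \xi_1,\dots,\xi_m\ \text{i.i.d. uniform on }[0,1]. \tag{3}$$
Adjacent columns differ entrywise by at most $2\pi/F$. Hence the coherence tends to one as $F$ grows, and the RIP fails. We ask whether the $\ell_2$ term improves robustness to noise for this matrix, and by how much.

The known error bounds for this penalty use RIP or restricted eigenvalue conditions [5], [7], [8], and they degenerate with $F$. The results of [9], [10] show that suitable concave penalties do at least as well as $\ell_1$, but do not quantify a gain under noise. Local properties of $\ell_1-\ell_2$ minimizers in super-resolution are studied in [11].

More is known about $\ell_1$ itself. For low-pass data and separated spikes, Candès and Fernandez-Granda [12, Theorem 1.5] bound the $\ell_1$ error by the noise level times the square of the super-resolution factor. Duval and Peyré [13] show that the Lasso splits spikes on thin grids. Exact removal of sparse outliers by a convex program is proved in [14]. Fannjiang and Liao [15] obtain grid-independent localization with algorithms that enforce the separation explicitly, which (2) does not do.

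Our answer is expressed through
$$\theta=\frac{\alpha x_{\min}}{\|x\|_2},\qquad \Gamma_1=\min\{F,\theta^{-1/2}\},\qquad \Gamma_2=\min\{F^2,\theta^{-1/2}\}. \tag{4}$$
The contributions are as follows.

1. Every minimizer of (2) amplifies noise by at most $\Gamma_2$ (Theorem 1). The impulsive noise needs no moments. For a random support, $m\gtrsim s\log^2(n/F)$ measurements suffice.
2. The factor $\Gamma_2$ is attained at every critical point, for a suitable bounded noise (Theorem 2). Thus $\ell_1-\alpha\ell_2$-PLAD beats $\ell_1$-PLAD by a factor that is unbounded in $F$.
3. The difference of convex functions algorithm (DCA) reaches the upper bound after two linear programs (Theorem 3). Under Cauchy noise, the first one has amplification $F$ and all later ones have amplification $\Gamma_1$ (Theorem 4).

The mechanism is the following. Moving part of a spike to nearby grid points leaves the $\ell_1$ norm unchanged and barely changes the data, but it costs about $\theta$ per unit mass in $R$. This observation alone gives the factor $\theta^{-1}$. The sharp factor $\theta^{-1/2}$ comes from Lemma 4, which shows that spurious entries are repelled from the true support.

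Several tools are borrowed. Local moments of the error were used in [16], [17]. Concavity and symmetry of the penalty were exploited in [9]. That a few reweighted $\ell_1$ steps can suffice is known for separable penalties under restricted eigenvalue conditions [18]. The empirical process inequalities are standard [19].

**Notation.** We write $S=\operatorname{supp}(x)$, $s=|S|$, $\epsilon_j=\operatorname{sign}(x_j)$, $x_{\min}=\min_{j\in S}|x_j|$ and $L=n/F$. We assume $F\ge8$ and $m\ge3$. For $h\in\mathbb R^n$ and a function $\phi$, put
$$\langle h,\phi\rangle=\sum_ih_i\phi(t_i),\qquad \hat h(\xi)=\sum_ih_i\cos(2\pi\xi t_i).$$
Integrals in $\xi$ are over $[0,1]$. The spectrum of $\phi$ is the support of $\mathcal F\phi(\xi)=\int_{\mathbb R}\phi(t)e^{-2\pi\mathrm i\xi t}dt$, and $\operatorname{sinc}a=(\sin a)/a$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

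## II. Stable Recovery via $\ell_1-\alpha\ell_2$-PLAD

**Definition 1.** The set $S$ is *$\Delta$-separated* if $|t_j-t_{j'}|\ge\Delta$ for distinct $j,j'\in S$, and $\Delta\log m\le t_j\le L-\Delta\log m$ for all $j\in S$.

Let $C_0\ge6$ be a large absolute constant, chosen last. We consider two models for the support, each with a parameter $T$ and a failure probability $\varepsilon_0$.

- **(S1)** $S$ is a fixed $C_0$-separated set. Here $T=s$ and $\varepsilon_0=C/L$.
- **(S2)** $S$ is a uniformly random $s$-subset, independent of $A$, and $L\ge s^2$. Here $T=\sqrt{s\log L}$ and $\varepsilon_0=CC_0(s^2+s\log m)/L$.

The noise is $z=\zeta+w$. The vector $w$ is arbitrary, subject to $\|w\|_1\le m\eta$. The entries of $\zeta$ are i.i.d., symmetric and independent of $(A,S)$, and
$$\mathbb P(|\zeta_1|\le a)\ge\frac a{2\sigma}\qquad(0\le a\le\sigma). \tag{5}$$
We also allow $\zeta=0$, with $\sigma=0$. The regularization parameter and the effective noise level are
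$$C_0\sqrt{\frac{\log L}m}\le\lambda\le\frac1{C_0T},\qquad E=s\lambda\sigma+\frac\eta\lambda. \tag{6}$$

**Remark 1.** Every symmetric unimodal law satisfies (5) with $\sigma$ the median of $|\zeta_1|$, because $a\mapsto\mathbb P(|\zeta_1|\le a)$ is concave. This covers the Gaussian mixture and symmetric stable noises of [7].

For $\|v\|_2\le1$, define the convex function
$$J_v(u)=\tfrac1m\|Au-b\|_1+\lambda R_v(u),\qquad R_v(u)=\|u\|_1-\alpha\langle v,u\rangle. \tag{7}$$

**Definition 2.** A vector $u$ is a *critical point* of (2) if it minimizes $J_v$ for some $v\in\partial\|u\|_2$. A vector $v$ is *aligned* if $v=\tilde u/\|\tilde u\|_2$ for some $\tilde u$ with $\|\tilde u-x\|_1\le x_{\min}/20$.

Almost surely $A$ has no zero column, so $J$ is coercive and has a minimizer. Every minimizer $u$ is critical, since $J_v\ge J$ with equality at $u$ when $v\in\partial\|u\|_2$. An aligned $v$ has the signs of $x$ on $S$. With $\vartheta=\alpha\min_{j\in S}|v_j|$, it satisfies $\vartheta\ge\theta/2$ and $\alpha|v_i|\le\vartheta/19$ for $i\notin S$.

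### A. Auxiliary Lemmas

Let $\varphi$ be a smooth even probability density supported in $[-\frac1{12},\frac1{12}]$. Put $\kappa_2=(\mathcal F\varphi)^2$ and $\kappa_4=2\kappa_2-\kappa_2^2$. For $p\in\{2,4\}$, the function $\kappa=\kappa_p$ is even and Schwartz, with spectrum in $[-\frac13,\frac13]$, and
$$0\le\kappa\le1,\qquad c\min\{t^p,1\}\le1-\kappa(t)\le C\min\{t^p,1\}. \tag{8}$$
We use $p=2$ unless stated otherwise. The case $p=4$ is needed only for Theorem 2.

Suppose that $S$ is $6$-separated. Divide $[0,L]$ into cells according to the nearest point $t_j$, $j\in S$. Let $I_j$ be the set of indices in the cell of $t_j$, and put $d_i=t_i-t_j$ for $i\in I_j$. Define
$$M_{jr}(h)=\sum_{i\in I_j}h_id_i^r\kappa(d_i),\qquad B_j(h)=\sum_{i\in I_j}|h_i|(1-\kappa(d_i)),$$
$$M(h)=\sum_{j\in S}\sum_{r=0}^{p-1}|M_{jr}(h)|+\int|\hat h|,\qquad B=\sum_{j\in S}B_j,\qquad N=M+B.$$
If $\phi$ is smooth on each cell, $\|\phi\|_{C^p}$ denotes the largest modulus of its derivatives of orders $0,\dots,p$ on the cells.

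**Lemma 1.** For $i\in I_j$,
$$\Big|\phi(t_i)-\kappa(d_i)\sum_{r<p}\frac{\phi^{(r)}(t_j)}{r!}d_i^r\Big|\le C\|\phi\|_{C^p}(1-\kappa(d_i)). \tag{9}$$
Consequently,
$$|\langle h,\phi\rangle|\le C\|\phi\|_{C^p}N(h),\qquad \sup_{0\le\xi\le1}|\hat h(\xi)|\le CN(h). \tag{10}$$
For $p=2$,
$$\|h\|_1\le2\|h_{S^c}\|_1+M(h)\le CF^2N(h). \tag{11}$$

*Proof.* Write $\phi(t_i)=(1-\kappa(d_i))\phi(t_i)+\kappa(d_i)\phi(t_i)$ and apply Taylor's formula to the second term. Since $d^p\kappa(d)\le C(1-\kappa(d))$, we get (9), and summing gives (10). For (11), use $|h_j|\le|M_{j0}(h)|+\sum_{i\in I_j\setminus\{j\}}|h_i|$, together with $|d_i|\ge1/F$ for $i\notin S$. ∎

The next lemma takes the place of the usual cone constraint.

**Lemma 2.** Let $h=u-x$, $y_i=|u_i|\kappa(d_i)$ and $Y_j=\sum_{i\in I_j}y_i$. If $v$ is aligned and $p\in\{2,4\}$, then
$$R_v(u)-R_v(x)\ge\tfrac12B(h)-\sum_{j}|M_{j0}(h)|. \tag{12}$$
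For $p=2$,
$$R(u)-R(x)\ge cB(h)-CM(h)+\alpha(\|Y\|_2-\|y\|_2), \tag{13}$$
and the last term is nonnegative.

*Proof.* Since $d_j=0$ for $j\in S$,
$$\sum_{i\in I_j}u_i\kappa(d_i)=x_j+M_{j0}(h),\qquad \sum_i(|u_i|-y_i)=B(h). \tag{14}$$
In particular, $|x_j|\le Y_j+|M_{j0}(h)|$.

For (12), put $\beta_i=1-\alpha|v_i|$. Then $\beta_i\ge\beta_j\ge0$ for $i\in I_j$, and $\beta_i\ge1/2$ for $i\notin S$. We have $R_v(u)\ge\sum_i\beta_i|u_i|$ and
$$R_v(x)=\sum_{j}\beta_j|x_j|\le\sum_i\beta_iy_i+\sum_j|M_{j0}(h)|.$$
Subtracting proves (12).

For (13), put $\beta_i=1-\alpha|u_i|/\|u\|_2$, with $\beta_i=1$ if $u=0$. On the nonnegative orthant, $R$ is nondecreasing and $1$-Lipschitz in each coordinate. Hence
$$R(x)\le R(Y)+M(h)=R(y)-\alpha(\|Y\|_2-\|y\|_2)+M(h).$$
Also $R(u)=\sum_i\beta_i|u_i|$, and $R(y)\le\sum_i\beta_iy_i$ by the Cauchy–Schwarz inequality. Let $i^*$ maximize $|u_i|$. Then $\beta_i\ge1-2^{-1/2}>1/4$ for $i\ne i^*$. Therefore
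$$R(u)-R(x)\ge\tfrac14B'-M(h)+\alpha(\|Y\|_2-\|y\|_2),$$
where $B'$ is the sum defining $B(h)$ with the term $i^*$ omitted.

It remains to show that $B(h)\le C(B'+M(h))$. Suppose $i^*\in I_j$, and put
$$\phi(t)=(1-\kappa(t-t_j))(1-\kappa(t+t_j))\big(\kappa(t-t_{i^*})+\kappa(t+t_{i^*})\big).$$
This function is even, has spectrum in $[-1,1]$, and has bounded $L^1$ and $C^2$ norms. Thus $|\langle h,\phi\rangle|=2|\int\hat h\,\mathcal F\phi|\le CM(h)$. Since $\phi(t_j)=\phi'(t_j)=0$, (9) gives
$$\Big|\sum_{i\ne i^*}h_i\phi(t_i)\Big|\le C(M(h)+B').$$
Finally $\phi(t_{i^*})\ge c(1-\kappa(d_{i^*}))$, which bounds the omitted term. ∎

The following inequality replaces the $(\ell_2,\ell_1)$-RIP. Its constants do not depend on $F$.

**Lemma 3.** Let $K\ge2$, and let $C_0$ be large enough in terms of $K$. Assume (5), (6), and either (S1) or (S2). With probability at least $1-\varepsilon_0$, the set $S$ is $C_0$-separated and, for $p\in\{2,4\}$, all $h\in\mathbb R^n$ and all $w$ with $\|w\|_1\le m\eta$,
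$$\tfrac1m\big(\|Ah-z\|_1-\|z\|_1\big)\ge\lambda\big(KM(h)-K^{-1}B(h)-CK^2E\big). \tag{15}$$

*Proof.* We use a standard consequence of Dudley's entropy bound. Suppose $|a_l|\le1$ and $|f_l|\le\Omega$, the signs are independent and uniform, and $t$ ranges over an interval of length $\Lambda$. Then
$$\mathbb E\sup_t\Big|\sum_{l\le k}\pm a_le^{2\pi\mathrm if_lt}\Big|\le C\sqrt{k\log(2+\Omega\Lambda)}. \tag{16}$$

*Step 1: test functions.* Put $\psi_r(t)=t^r\kappa(t)$. For coefficients $|\gamma_{jr}|\le1$, let
$$\phi_\gamma(t)=\sum_{j\in S}\sum_{r<p}\gamma_{jr}\big(\psi_r(t-t_j)+\psi_r(-t-t_j)\big)=\int P_\gamma(\xi)\cos(2\pi\xi t)\,d\xi.$$
Here $P_\gamma=\sum_{j,r}\gamma_{jr}\chi_r(\cdot,t_j)$, with $\chi_r(\xi,t)=4\operatorname{Re}\big(\mathcal F\psi_r(\xi)e^{-2\pi\mathrm i\xi t}\big)$.

Suppose $S$ is $C_0$-separated. Then $|\phi_\gamma|\le C$ and $\|\phi_\gamma\|_{L^1}\le Cs$. Hence $|P_\gamma|\le Cs$ and, by Plancherel's theorem, $\int P_\gamma^2\le Cs$. On the cell of $t_j$, the terms of $\phi_\gamma$ not centered at $t_j$ have total $C^p$ norm at most $C/C_0$. Choosing $\gamma_{jr}=\operatorname{sign}M_{jr}(h)$ and using (10), we obtain
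$$\int P_\gamma\hat h\ge\sum_{j,r}|M_{jr}(h)|-\frac C{C_0}N(h).$$

*Step 2: truncation.* We claim that, for all sufficiently large $C_1$,
$$\sup_\gamma\int(|P_\gamma|-C_1T)_+\le C/C_1. \tag{17}$$
Under (S1), the integrand vanishes.

Under (S2), draw the $s$ indices independently. Conditioned on being distinct, they form a uniform subset, so it suffices to bound the failure probability for these draws. They fail to be $C_0$-separated with probability at most $CC_0(s^2+s\log m)/L$.

Fix $r$ and put $G_f(t)=\int f(\xi)\chi_r(\xi,t)\,d\xi$. Parseval's identity on $[0,F]$ gives $\mathbb E|G_f(t_j)|^2\le C\|f\|_{L^2}^2/L$. Symmetrization, contraction and (16) give
$$\mathbb E\sup_{\|f\|_{L^1}\le1}\sum_{j}\big(|G_f(t_j)|-\mathbb E|G_f(t_j)|\big)\le C\,\mathbb E\sup_\xi\Big|\sum_j\pm\chi_r(\xi,t_j)\Big|\le CT.$$
By the bounded differences inequality, with probability at least $1-C/L$ the supremum on the left is at most $CT$ for every $r$.

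Take $f=\operatorname{sign}(P_\gamma)\mathbf 1\{|P_\gamma|>C_1T\}$ and $a=\|f\|_{L^1}=\|f\|_{L^2}^2$. The integral in (17) equals
$$\int fP_\gamma-C_1Ta\le Cs\sqrt{a/L}+(C-C_1)Ta\le C\sqrt a-\tfrac12C_1a\le C/C_1.$$
This proves the claim. From now on we condition on $S$.

*Step 3: the expected loss.* Put $\delta=1/(4K^2)$. Clip $P_\gamma$ to $[-C_1T,C_1T]$, add $\operatorname{sign}\hat h$, and call the result $P$. For $C_1$ and $C_0$ large, Steps 1 and 2 and (10) give
$$|P|\le C_1T+1,\qquad \int P^2\le Cs,\qquad \int P\hat h\ge M(h)-\delta N(h).$$
By symmetry,
$$\Psi(a):=\mathbb E(|a-\zeta_1|-|\zeta_1|)=\int_0^{|a|}\mathbb P(|\zeta_1|\le t)\,dt.$$
So (5) implies $\Psi(a)\ge a'a-\sigma a'^2$ whenever $|a'|\le1/2$. By (6), we may take $a'=2K\lambda P(\xi)$. With $\mathcal L(h)=\frac1m(\|Ah-\zeta\|_1-\|\zeta\|_1)$, we get
$$\mathbb E\mathcal L(h)\ge\lambda\big(2KM(h)-2K\delta N(h)-\delta N_0\big),\qquad N_0:=CK^2s\lambda\sigma/\delta.$$

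*Step 4: fluctuations.* Put $W(t)=\frac1m\sum_l\pm\cos(2\pi\xi_lt)$. Symmetrization, contraction, (10) and (16) give
$$\mathbb E\sup_{N(h)\le N_0}|\mathcal L(h)-\mathbb E\mathcal L(h)|\le CN_0\,\mathbb E\|W\|_{C^p}\le CN_0\sqrt{\frac{\log L}m}.$$
Each of the $m$ summands is at most $CN_0/m$ in modulus, by (10). Bounded differences and (6) show that the supremum is at most $\delta\lambda N_0$ with probability at least $1-1/L$. Hence
$$\mathcal L(h)\ge\lambda\big(2KM(h)-2K\delta N(h)-2\delta N_0\big)\qquad\text{if }N(h)\le N_0.$$

The function $\mathcal L$ is convex and vanishes at $0$, so $\mathcal L(h)\ge a\mathcal L(h/a)$ for $a\ge1$. Use this with $a=N(h)/N_0$ when $N(h)>N_0$. For every $h$ we obtain
$$\mathcal L(h)\ge\lambda\big(2KM(h)-4K\delta N(h)-2\delta N_0\big).$$
Adding $w$ lowers the left side by at most $2\eta$, which proves (15). If $\zeta=0$, apply the argument with $\sigma=1$ and remove the term $N_0$ by homogeneity. ∎

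We now fix an absolute constant $K\ge4$ such that $K\ge C+1$ and $K^{-1}\le c/2$ for the constants in (13). The next lemma is deterministic, and it is the step that removes $F$.

**Lemma 4.** Let $S$ be $6$-separated, $\lambda\ge1/m$, and $v$ aligned. If $u$ minimizes $J_v$ and $h=u-x$, then
$$\sqrt\theta\,\|h\|_1\le CN(h). \tag{18}$$

*Proof.* By optimality, there is a subgradient $\omega$ of $\|\cdot\|_1$ at $b-Au$ such that
$$q(t):=\frac1{m\lambda}\sum_l\omega_l\cos(2\pi\xi_lt)\quad\text{satisfies}\quad q(t_i)+\alpha v_i\in\partial|u_i|\ \text{ for all }i. \tag{19}$$

*Step 1: $q$ has bounded derivatives near the support.* Fix $j\in S$. Put $k=\lceil\log m\rceil$ and $G(t)=\operatorname{sinc}^k((t-t_j)/k)$. We have $|q|\le m$ on $\mathbb R$ and $|q(t_i)|\le2$ for $1\le i\le n$. Also $|G(t)|\le1/m$ when $|t-t_j|\ge ek$, and $ek<6\log m$. Hence $|qG|\le2$ on all of $\mathbb Z/F$.

The function $qG$ is bounded and has exponential type at most $2\pi+1<8$. Bernstein's inequality gives
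$$\|qG\|_\infty\le2+\frac8{2F}\|qG\|_\infty,$$
so $\|qG\|_\infty\le4$. Apply Bernstein's inequality again, to $qG$ and to $G$. Since $G\ge5/6$ on $[t_j-1,t_j+1]$, the first four derivatives of $q$ are bounded by $C$ on this interval.

*Step 2: signs.* By symmetry, assume $x_j>0$. Put $g(d)=1-q(t_j+d)$. For $i\in I_j\setminus\{j\}$, (19) gives
$$g(0)\ge\vartheta,\qquad g(d_i)\ge-\frac\vartheta{19},\qquad g(d_i)\le\frac\vartheta{19}\ \text{ if }u_i>0. \tag{20}$$
In this cell, $q\ge0$ at positive entries of $u$, and $q\le-18/19$ at negative entries. By Step 1, there is an absolute $\rho\in(0,\frac1{10}]$ such that $u$ does not take both signs on $\{|d_i|\le\rho\}$.

Write $N_j=B_j(h)+|M_{j0}(h)|+|M_{j1}(h)|$. The entries with $|d_i|>\rho$ have total magnitude at most $CB_j(h)$. If $u\le0$ on $\{|d_i|\le\rho\}$, then $h\le0$ there. The definition of $M_{j0}$ then gives $\|h_{I_j}\|_1\le CN_j$.

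Suppose instead that $u\ge0$ on this set. Call $i$ a *satellite* if $0<|d_i|\le\rho$ and $u_i>0$, and put $\nu_i=u_i\kappa(d_i)$. With sums taken over satellites,
$$\|h_{I_j\setminus\{j\}}\|_1\le\sum\nu_i+CN_j,\qquad \Big|\sum\nu_id_i\Big|+\sum\nu_id_i^2\le CN_j. \tag{21}$$
By the first inequality in (11), it remains to prove $\sqrt\theta\sum\nu_i\le CN_j$.

*Step 3: satellites on one side.* For a satellite $i$, the point $t_j+2d_i$ is also a grid point. Step 1 and (20) give
$$Cd_i^2\ge g(0)-2g(d_i)+g(2d_i)\ge\tfrac{16}{19}\vartheta.$$
Hence $|d_i|\ge c\sqrt\theta$. If all satellites lie on one side of $t_j$, then $c\sqrt\theta\sum\nu_i\le|\sum\nu_id_i|\le CN_j$.

*Step 4: satellites on both sides.* Let $-a_1<0<a_2$ be the offsets of the nearest satellites on the two sides. Consider the divided difference of $g$ at the nodes $-2a_1,-a_1,0,a_2,2a_2$. Its coefficients have signs $+,-,+,-,+$. After multiplication by $4a_1^2a_2^2$, the middle coefficient equals $1$. The other four have moduli at most $1,2,2,1$. Step 1 and (20) therefore give
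$$Ca_1^2a_2^2\ge4a_1^2a_2^2\,g[-2a_1,-a_1,0,a_2,2a_2]\ge\tfrac{13}{19}\vartheta.$$
So $a_1a_2\ge c\sqrt\theta$. Every satellite satisfies $(d_i+a_1)(d_i-a_2)\ge0$. Multiplying by $\nu_i$ and summing,
$$a_1a_2\sum\nu_i\le\sum\nu_id_i^2+(a_1-a_2)\sum\nu_id_i\le CN_j.\qquad∎$$

We record one consequence. On the event of Lemma 3, let $v$ be aligned and let $u$ minimize $J_v$. Combine $J_v(u)\le J_v(x)$ with (12) and (15), and then use (11) and (18). This gives
$$N(u-x)\le CE,\qquad \|u-x\|_1\le C\Gamma_2E. \tag{22}$$

### B. Stable Recovery at Arbitrary Coherence

**Theorem 1.** Assume (5), (6), and either (S1) or (S2). With probability at least $1-\varepsilon_0$, the following holds for all $\alpha\in[0,1]$, all $x$ with support $S$, and all $w$ with $\|w\|_1\le m\eta$. If
$$x_{\min}\ge C_0F\Gamma_1E, \tag{23}$$
then every minimizer $\hat x$ of (2) satisfies
$$\|\hat x-x\|_1\le C\min\Big\{F^2,\sqrt{\frac{\|x\|_2}{\alpha x_{\min}}}\Big\}\Big(s\lambda\sigma+\frac\eta\lambda\Big).$$

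**Remark 2.** The range (6) is nonempty once $m\ge C_0^4s^2\log L$ under (S1), or $m\ge C_0^4s\log^2L$ under (S2). For $w=0$ and the smallest allowed $\lambda$, the error is $O(\theta^{-1/2}s\sigma\sqrt{\log L/m})$. Neither bound changes when the grid is refined with $L$ fixed.

**Remark 3.** For fixed $\theta>0$, condition (23) is linear in $F$ for large $F$, and no method can improve this order. Indeed, moving the smallest entry of $x$ by one grid step changes each measurement by at most $2\pi x_{\min}/F$. The two signals can therefore produce the same data if $x_{\min}\le F\eta/(2\pi)$. For Cauchy noise of scale $\sigma$, the squared Hellinger distance between the two laws of the data is at most $Cmx_{\min}^2/(F\sigma)^2$. So they cannot be reliably distinguished if $x_{\min}\le cF\sigma/\sqrt m$.

## III. Sharpness of the Amplification Factor

The lower bound below concerns the actual solutions of (2), and it holds simultaneously for all $\lambda$ up to the upper limit in (6). Put $S'=\{j\in S:|x_j|\le2x_{\min}\}$ and $s'=|S'|$.

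**Theorem 2.** Assume (S1) or (S2), $\zeta=0$ and $m\ge C_0^4T^2\log L$. Let $x$ be independent of $A$. With probability at least $1-\varepsilon_0-1/L$, the following holds for all $\alpha\in[0,1]$ and all $\eta>0$ with $\Gamma_2\sqrt{s'}\eta\le x_{\min}$. There is a noise vector $w$ with $\|w\|_1\le m\eta$ such that, for every $0<\lambda\le1/(C_0T)$, every critical point $u$ of (2) satisfies
$$\|u-x\|_1\ge c\,\Gamma_2\sqrt{s'}\,\eta.$$

**Remark 4.** Take $\zeta=0$, $\lambda=1/(C_0T)$ and $\eta$ small. Theorems 1 and 2 give
$$c\sqrt{s'}\,\Gamma_2\le\sup_{\|w\|_1\le m\eta}\frac{\|\hat x-x\|_1}\eta\le CC_0T\,\Gamma_2.$$
For fixed $s$, the two sides agree up to constants, uniformly in $F$, $\alpha$ and the amplitudes. For a random support and $\|x\|_\infty\le2x_{\min}$, they agree up to $\sqrt{\log L}$ uniformly in $s$ as well. In that case $\Gamma_2\asymp\min\{F^2,s^{1/4}\alpha^{-1/2}\}$. Thus the $\ell_2$ term begins to reduce the worst-case error when $\alpha F^4$ exceeds $\sqrt s$, up to a logarithmic factor.

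**Remark 5.** Fix $s$, the amplitudes and $\alpha>0$, and take $\eta=x_{\min}/(F^2\sqrt{s'})$ with $F$ large. For a suitable $w$, every $\ell_1$-PLAD solution has error at least $cx_{\min}$. On the same data, with $\lambda=1/(C_0T)$, every minimizer of $\ell_1-\alpha\ell_2$-PLAD has error $O(F^{-2})\,x_{\min}$.

## IV. Computational Approach for $\ell_1-\alpha\ell_2$-PLAD

We use the DCA started at zero, as in [5]. Each step is a linear program, which we assume is solved exactly.

**Algorithm 1** (DCA for (2)). Put $v^0=0$. For $k=1,2,\dots$:

1. Let $x^k$ be any minimizer of $J_{v^{k-1}}$.
2. Put $v^k=x^k/\|x^k\|_2$, or $v^k=0$ if $x^k=0$.

The first iterate $x^1$ is an $\ell_1$-PLAD solution.

**Theorem 3.** On the event of Theorem 1, suppose $x_{\min}\ge C_0F^2E$. Then $\|x^k-x\|_1\le C\Gamma_2E$ for all $k\ge2$.

For Cauchy noise, which is used in the experiments of [7], a signal strength linear in $F$ suffices. We can also bound the error of every iterate from below.

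**Theorem 4.** For every $Q\ge2$ there are constants $C_*,C,c>0$, depending only on $Q$, with the following property. Let $x$ be fixed, with $s\ge2$, $\|x\|_1\le Qx_{\min}$ and $C_*$-separated support. Let $w=0$, and let the entries of $\zeta$ be Cauchy with scale $\sigma$. Suppose
$$C_*\sqrt{\frac{\log L}m}\le\lambda\le\frac1{C_*},\qquad x_{\min}\ge C_*F\lambda\sigma.$$
Then, with probability at least $0.9$, for all $\alpha\in[0,1]$ and all $k\ge2$,
$$cF\frac\sigma{\sqrt m}\le\|x^1-x\|_1\le CF\lambda\sigma,\qquad c\,\Gamma_1\frac\sigma{\sqrt m}\le\|x^k-x\|_1\le C\Gamma_1\lambda\sigma.$$

**Remark 6.** For the smallest allowed $\lambda$, the upper and lower bounds differ by $O(\sqrt{\log L})$. The condition on $x_{\min}$ is within the same factor of the limit in Remark 3. For fixed $\alpha>0$, the second linear program therefore reduces the error by a factor of order at least $F/\sqrt{\log L}$.

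## V. Conclusions

For the randomly oversampled DCT matrix, the worst-case noise amplification of $\ell_1-\alpha\ell_2$-PLAD is $\min\{F^2,\theta^{-1/2}\}$ (Theorems 1 and 2). Under Cauchy noise, the amplification of the DCA iterates after the first is $\min\{F,\theta^{-1/2}\}$ (Theorem 4). In both cases the error of $\ell_1$ grows with the coherence, while every $\alpha>0$ caps this growth. The cap is reached at the second DCA step (Theorems 3 and 4).

These results concern separated signals on the grid. The constants are not optimized, so the theorems do not predict the success curves at the small dimensions tested in [7]. We have not determined the best dependence on $s$ in (23) or in Theorem 4. We also make no claim about convergence of the single-loop linearized algorithm of [7].

## Appendix A. Proofs of Theorems 1 and 3

We work on the event of Lemma 3.

*Proof of Theorem 1.* Put $u=\hat x$ and $h=u-x$. From $J(u)\le J(x)$, (13) and (15),
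$$N(h)+\alpha(\|Y\|_2-\|y\|_2)\le CE. \tag{24}$$
It suffices to prove $\|h\|_1\le x_{\min}/20$. Then $v=u/\|u\|_2$ is aligned, $u$ minimizes $J_v$, and (22) applies.

If $\Gamma_1=F$, this follows from (11), (23) and (24). Otherwise $\theta>0$, and (23) gives
$$x_{\min}\ge C_0FE/\sqrt\theta\ge C_0E/\theta. \tag{25}$$

We first show that each cell is dominated by one entry. Let $i_j$ maximize $y_i$ over $I_j$, and put $D_j=Y_j-y_{i_j}$. Since $|M_{j0}(h)|\le x_{\min}/2$, (14) implies
$$Y_j\ge x_{\min}/2,\qquad Y_j-2D_j=y_{i_j}-D_j\le2|x_j|.$$
Since $\sum_{i\in I_j}y_i^2\le y_{i_j}Y_j$, (24) gives
$$\sum_jY_jD_j\le\|Y\|_2^2-\|y\|_2^2\le C\|Y\|_2E/\alpha. \tag{26}$$
Multiply $Y_j\le2|x_j|+2D_j$ by $Y_j$ and sum over $j$. By (25), (26) and $\alpha\ge\theta$,
$$\|Y\|_2\le2\|x\|_2+CE/\alpha\le3\|x\|_2.$$
Substituting this and $Y_j\ge x_{\min}/2$ into (26) yields $\sum_jD_j\le CE/\theta$. In particular, $y_{i_j}\ge x_{\min}/4$.

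Next we locate the dominant entry. We have $M_{j1}(h)=M_{j1}(u)$ and $\sum_iy_id_i^2\le CB(h)$. By the Cauchy–Schwarz inequality,
$$y_{i_j}|d_{i_j}|\le|M_{j1}(h)|+\sum_{i\in I_j\setminus\{i_j\}}y_i|d_i|\le CE+C\sqrt{D_jB(h)}\le CE/\sqrt\theta.$$
By (25), $|d_{i_j}|<1/F$, and so $i_j=j$. Therefore
$$\|h_{S^c}\|_1\le\sum_jD_j+B(h)\le CE/\theta.$$
The first inequality in (11), together with (25), gives $\|h\|_1\le x_{\min}/20$. ∎

*Proof of Theorem 3.* The first step minimizes (7) with $\alpha$ replaced by $0$, and for this problem $v$ may be taken aligned. So (22) gives $\|x^1-x\|_1\le CF^2E\le x_{\min}/20$, and $v^1$ is aligned. If $v^{k-1}$ is aligned, (22) gives $\|x^k-x\|_1\le C\Gamma_2E\le x_{\min}/20$, so $v^k$ is aligned. The claim follows by induction. ∎

## Appendix B. Proof of Theorem 2

We use $p=4$. Apply Lemma 3 with $z=0$ and $\lambda=1/(C_0T)$. Since $\|Ah\|_1\ge0$, it follows that for all $h$ and all $0<\lambda\le1/(C_0T)$,
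$$\tfrac1m\|Ah\|_1\ge\lambda\big(KM(h)-K^{-1}B(h)\big). \tag{27}$$

Let $e_j$ be the standard basis vectors, and put $f^0=\sum_{j\in S'}\epsilon_je_j$. By separation and the large sieve inequality, $\int|\hat f^0|^2\le Cs'$. Also $|\hat f^0|\le s'$ and $m\ge s\log L$. Hoeffding's inequality therefore gives $\|Af^0\|_1\le Cm\sqrt{s'}$ with probability at least $1-1/L$.

Put $\tau=c_1\Gamma_2\eta/\sqrt{s'}$, with $c_1$ a small absolute constant, so that $\tau\le x_{\min}/2$. We will take $w=Af$ for a suitable $f$. Let $u$ be a critical point and $h=u-x$. If $\|h\|_1>x_{\min}/20$, the conclusion holds. So we may assume that $v=u/\|u\|_2$ is aligned.

**Case 1: $\Gamma_2\ge C_2$**, where $C_2$ is a large absolute constant. Since $\Gamma_2^{-1/2}\ge1/F$, there is an integer $a$ such that $d=a/F$ lies in $[\Gamma_2^{-1/2},2\Gamma_2^{-1/2}]$. Then $d$ is small and $\theta\le d^4$. Put
$$f=\tau\sum_{j\in S'}\epsilon_j(e_{j-a}-2e_j+e_{j+a}).$$
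We have $\hat f(\xi)=2\tau(\cos(2\pi\xi d)-1)\hat f^0(\xi)$. Hence $\|Af\|_1\le Cm\tau d^2\sqrt{s'}\le m\eta$.

Put $x'=x+f$ and $h'=u-x'$, so that $b=Ax'$. Since $\|x'\|_1=\|x\|_1$,
$$R_v(x')-R_v(x)=-\alpha\langle v,f\rangle\le Cs'\tau\theta\le Cs'\tau d^4.$$
By (8), we also have $B(f)+\sum_j|M_{j0}(f)|\le Cs'\tau d^4$. Thus (12) implies
$$R_v(u)-R_v(x')\ge\tfrac12B(h')-M(h')-Cs'\tau d^4.$$
Combining this with $J_v(u)\le J_v(x')$ and (27), we get $N(h')\le Cs'\tau d^4$.

Since $h=f+h'$ and $d$ is small,
$$B(h)\le Cs'\tau d^4,\qquad \sum_j|M_{j2}(h)|\ge2s'\tau d^2\kappa(d)-Cs'\tau d^4\ge s'\tau d^2.$$
By the Cauchy–Schwarz inequality,
$$(s'\tau d^2)^2\le\Big(\sum_i|h_i|d_i^2\kappa(d_i)\Big)^2\le C\|h\|_1B(h)\le C\|h\|_1s'\tau d^4.$$
So $\|h\|_1\ge cs'\tau$, as required.

**Case 2: $\Gamma_2<C_2$.** Take $f=\tau f^0$, so that $\|Af\|_1\le m\eta$ for small $c_1$. The vector $x'=x+f$ has the support and signs of $x$, so the proof of (12) applies with $x'$ in place of $x$. Together with (27), it gives $N(u-x')=0$. Hence $u=x'$ and $\|h\|_1=s'\tau$. ∎

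## Appendix C. Proof of Theorem 4

By scaling, take $\sigma=1$. Here $C$ and $c$ may depend on $Q$, but not on $C_*$. We write $o(1)$ for a quantity that tends to zero as $C_*\to\infty$, uniformly in $m,n,F,\lambda$ and $x$. We will choose small constants $\theta_0$ and $\varepsilon$, in this order, and then $C_*$. Note that $s\le Q$.

We prove that, with probability at least $0.9$,
$$c\,\Gamma_1/\sqrt m\le\|u-x\|_1\le C\Gamma_1\lambda \tag{28}$$
for all $\alpha\in[0,1]$, all aligned $v$ and all minimizers $u$ of $J_v$. The right side is at most $x_{\min}/20$. So the theorem follows by the induction used for Theorem 3.

Put $h=u-x$, and let $q$ and $\omega$ be as in (19). The event of Lemma 3 has probability $1-o(1)$. On it, (22), (18) and alignment give
$$N(h)\le C\lambda,\qquad \sqrt\theta\,\|h\|_1\le C\lambda,\qquad \alpha\|v\|_\infty\le C\theta. \tag{29}$$

*Step 1: the shape of $q$ when $\theta\le\theta_0$.* Put
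$$h^0=-\pi\lambda\operatorname{sign}(x),\qquad r^0=\zeta-Ah^0,\qquad \omega^0=\operatorname{sign}(r^0).$$
Define $q^0$ from $\omega^0$ by the formula in (19). Let $\bar q(t)=\epsilon_j\operatorname{sinc}(2\pi(t-t_j))$ on the cell of $t_j$.

Since $\mathbb E\operatorname{sign}(\zeta_1-a)=-\frac2\pi\arctan a$, we have, in the $C^2$ norm,
$$\mathbb Eq^0(t)=\sum_j\epsilon_j\big(\operatorname{sinc}(2\pi(t-t_j))+\operatorname{sinc}(2\pi(t+t_j))\big)+O(\lambda^2).$$
By symmetrization and (16), $\mathbb E\|q^0-\mathbb Eq^0\|_{C^2}\le C/C_*$. By separation and Markov's inequality, $\|q^0-\bar q\|_{C^2}=o(1)$ with probability $1-o(1)$.

On the grid, $\bar q$ is a subgradient of $\|\cdot\|_1$ at $x+h^0$, and $q+\alpha v$ is a subgradient at $x+h$. Monotonicity of the subdifferential, (10) and (29) give
$$\langle h-h^0,q^0-q\rangle\le\langle h-h^0,q^0-\bar q\rangle+\alpha\langle v,h-h^0\rangle\le\delta^2\lambda,\qquad \delta:=C\theta_0^{1/4}.$$
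With $r=\zeta-Ah$, the left side equals $\langle\omega^0-\omega,r^0-r\rangle/(m\lambda)$. Since $(\omega_l^0-\omega_l)r_l\le0$ for each $l$,
$$\frac1m\sum_l|\omega_l^0-\omega_l|\,|r_l^0|\le\delta^2\lambda^2.$$
With probability $1-o(1)$, at most $\delta\lambda m$ indices have $|r_l^0|\le\delta\lambda$. Therefore $\|\omega-\omega^0\|_1\le3\delta\lambda m$, and $\|q-\bar q\|_{C^2}\le C\delta$.

Choose $\theta_0$ small. By (19), every nonzero entry of $u$ in $I_j$ then has sign $\epsilon_j$ and satisfies $|d_i|\le\rho$. Moreover, $g(d)=1-\epsilon_jq(t_j+d)$ satisfies $g''\ge1$ on $[-\rho,\rho]$.

*Step 2: the upper bound.* If $\theta>\theta_0$, then (29) gives $\|h\|_1\le C\lambda$. Suppose $\theta\le\theta_0$. Strict convexity of $g$ and (20) rule out satellites on both sides of $t_j$. Every satellite has $|d_i|\ge1/F$, so (21) and (11) give $\|h\|_1\le CFN(h)$. Together with (29), this proves the upper bound in (28). In particular, $u_j$ has sign $\epsilon_j$, and
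$$\epsilon_jq(t_j)=1-\alpha|v_j|\qquad(j\in S). \tag{30}$$

*Step 3: a small error forces $s+1$ equations in $s$ unknowns.* Since $s\ge2$, (30) gives $|q(t_j)|\ge1/4$ for some $j$. With probability $1-o(1)$, at most $\lambda m/20$ indices have $|\zeta_l|\le\lambda/20$, and
$$\Big|\sum_l\operatorname{sign}(\zeta_l)\cos(2\pi\xi_lt_j)\Big|\le\frac{\lambda m}{20}\qquad(j\in S).$$
We have $\omega_l=\operatorname{sign}\zeta_l$ unless $|\zeta_l|\le\|h\|_1$. So $\|h\|_1\le\lambda/20$ would force $|q(t_j)|\le3/20$ for all $j$. Hence
$$\|h\|_1\ge\lambda/20. \tag{31}$$
This proves the lower bound in (28) when $\theta>\theta_0$.

Now let $\theta\le\theta_0$, and recall that $\theta\le\Gamma_1^{-2}$. We have $0\le g(0)\le C\theta$. Choose a grid offset $d\in[1/\Gamma_1,2/\Gamma_1]$. Then $g(\pm d)\ge-C\theta$ by (20), and Taylor's formula gives $|g'(0)|\le C/\Gamma_1$. A satellite has $g(d_i)\le C\theta$, so $g''\ge1$ forces $|d_i|\le C/\Gamma_1$.

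Suppose that $\|h\|_1\le\varepsilon\Gamma_1/\sqrt m$. Then $\lambda/\Gamma_1\le20\varepsilon/\sqrt m$ by (31). Fix $j_0\in S$, and put
$$X(\xi)=(\cos2\pi\xi t_j)_{j\in S},\qquad Z(\xi)=\big(X(\xi),\ \xi\sin2\pi\xi t_{j_0}\big),\qquad U_*=\big((\lambda\epsilon_j)_{j\in S},\,0\big).$$
By (30) and the bound on $g'(0)$,
$$\Big\|\frac1m\sum_l\omega_lZ(\xi_l)-U_*\Big\|_2\le\frac{C\varepsilon}{\sqrt m}.$$

The vector $a=(\sum_{i\in I_j}h_i)_{j\in S}$ satisfies $\|a\|_1\le N(h)\le1$ and
$$|\hat h(\xi)-\langle a,X(\xi)\rangle|\le2\pi\sum_i|h_i||d_i|\le C\varepsilon/\sqrt m.$$
The same bound holds after rounding $a$ toward zero to the set $\mathcal N=\{a\in m^{-1}\mathbb Z^s:\|a\|_1\le1\}$, which has at most $(3m)^s$ points.

By Chernoff's inequality and a union bound, the following holds with probability $1-o(1)$. For every $a\in\mathcal N$, at most $C'\varepsilon\sqrt m$ indices satisfy $|\zeta_l-\langle a,X(\xi_l)\rangle|\le C\varepsilon/\sqrt m$. For our vector $a$, all other indices have $\omega_l=\operatorname{sign}(\zeta_l-\langle a,X(\xi_l)\rangle)$. Define
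$$U(a)=\frac1m\sum_l\operatorname{sign}\big(\zeta_l-\langle a,X(\xi_l)\rangle\big)Z(\xi_l).$$
We conclude that
$$\|U(a)-U_*\|_2\le C\varepsilon/\sqrt m\quad\text{for some }a\in\mathcal N. \tag{32}$$
This event does not depend on $\alpha$, $v$ or $u$.

*Step 4: the event (32) is unlikely.* We use a linearization of Bahadur type [20]. By separation, the Gram matrix of $Z$ is within $o(1)$ of $\operatorname{diag}(\frac12,\dots,\frac12,\frac16)$. The mean
$$\bar U(a)=\mathbb EU(a)=-\frac2\pi\int\arctan\big(\langle a,X\rangle\big)\,Z$$
has bounded second derivatives. On $\{\|a\|_1\le1\}$ it satisfies $\|\bar U(a)-\bar U(a')\|_2\ge c\|a-a'\|_2$. To see this, pair the first $s$ coordinates with $a-a'$ and use $\arctan'\ge1/2$ on $[-1,1]$.

Put $V=U-\bar U$ and $\tau=C\sqrt{\log m/m}$. By Hoeffding's inequality, $\|V\|_2\le\tau$ on $\mathcal N$ with probability $1-o(1)$. Any $a$ in (32) then belongs to the deterministic set
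$$\mathcal N_0=\{a\in\mathcal N:\|\bar U(a)-U_*\|_2\le2\tau\},$$
whose diameter is at most $C\tau$. If $\mathcal N_0$ is empty, we are done. Otherwise fix $a^*\in\mathcal N_0$.

For $a\in\mathcal N_0$, corresponding summands of $U(a)$ and $U(a^*)$ differ with probability at most $C\tau$. Bernstein's concentration inequality and a union bound give
$$\max_{a\in\mathcal N_0}\|V(a)-V(a^*)\|_2\le C\tau^{3/2}$$
with probability $1-o(1)$.

The Jacobian of $\bar U$ at $a^*$ has size $(s+1)\times s$. Choose a unit vector $\nu$ orthogonal to its range. Then, for $a\in\mathcal N_0$,
$$|\langle\nu,U(a)-U(a^*)\rangle|\le C(\tau^2+\tau^{3/2})=o(1)/\sqrt m.$$
So (32) forces $\sqrt m\,\langle\nu,U(a^*)\rangle$ into a fixed interval of length $C\varepsilon+o(1)$.

This random variable is a normalized sum of bounded i.i.d. terms. Since $|\langle a^*,X\rangle|\le1$, each term has variance at least $\frac34\int\langle\nu,Z\rangle^2\ge c$. By the Berry–Esseen theorem, (32) has probability at most $C\varepsilon+o(1)$. Taking $\varepsilon$ small and then $C_*$ large proves (28) with probability at least $0.9$. ∎
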